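# One Borwein–Preiss Perturbation Serves All Starting Points Exactly When the Ordering Cone Is Asymptotically Flat

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector Borwein–Preiss principle of Kruger, Plubtieng and Seangwattana perturbs a function so that one given starting point is dominated by a minimal point. We ask when a single perturbation can do this for all starting points. For functions with separable range, we prove that this is possible if and only if the ordering cone is *asymptotically flat*, a compactness condition on slices of its dual base. A separable Banach space carries a normal cone of this kind if and only if it is isomorphically polyhedral. The upper image can always be made closed if and only if the dual base is norm compact, which is a strictly stronger condition.

**AMS Subject Classification:** 49J53; 90C29; 46B20; 46B40

## 1. Introduction

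A variational principle adds a small term to a function so that the sum has a minimal point. For a real-valued function, this point is then at least as good as every other point. For a vector-valued function, a minimal point may be incomparable with most other points. The full counterpart of attaining the minimum is the *domination property* [11]: every point is dominated by a minimal one.

The smooth principle of Borwein and Preiss [3] was carried over to metric spaces and gauge-type functions by Li and Shi [15]. Smooth vector principles were obtained by Finet, Quarta and Troestler [6], Bednarczuk and Zagrodny [1], and Kruger, Plubtieng and Seangwattana [14]. The last of these starts from an approximately minimal point $x_0$ of $f$ and an interior point $\bar c$ of the ordering cone. It produces centres $x_i$ such that
$$f+\Big(\sum_{i=0}^\infty\delta_i\rho(\cdot,x_i)\Big)\bar c$$
has a minimal value below $f(x_0)$. The perturbation depends on $x_0$, and nothing is asserted about other starting points.

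Several known results treat many problems at once. The parametric principles [4, 18] assume convexity and let the perturbation depend on the parameter. Topalova and Zlateva [17] use one perturbation for a convergent sequence of nonconvex functions. Zaslavski [19] proved generic existence theorems for finitely many objectives, with perturbations that are only required to be uniformly small.

This article determines the ordering cones for which one small perturbation $g\bar c$ always produces the domination property. To our knowledge, the question has not been considered before. The answer is negative for the pointwise order of $\mathcal C[0,1]$ and for the Lorentz cone of an infinite-dimensional Hilbert space. It is positive for the pointwise order of $\mathcal C^1[0,1]$ and for the epigraph of the norm of $c_0$. In the last case, domination can be achieved although closedness of the upper image cannot.

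Section 2 introduces asymptotic flatness and shows what its presence and its absence mean for the order. Section 3 contains the principle (Theorem 7) and its converse (Theorem 8). Section 4 gives the resulting characterizations, a smooth version, and the connection with polyhedral spaces.

All spaces are real. The closed unit ball of a normed space $E$ is $\mathbb B_E$, and $\mathbb N=\{1,2,\ldots\}$. A set is *$b$-separated* if distinct points of it are at distance at least $b$. It is *$\sigma$-totally bounded* if it is a countable union of totally bounded sets.

## 2. Domination, scalarization, flatness

Throughout, $Y\ne\{0\}$ is a normed space, $C\subset Y$ is a pointed closed convex cone, $\bar c\in\operatorname{int}C$, and $\kappa:=d(\bar c,Y\setminus C)$. We write $y\le y'$ if $y'-y\in C$. For a function $F$ from a metric space $X$ to $Y$, put
$$S_y^\le(F):=\{x\in X\mid F(x)\le y\},\qquad S^\le(F,x):=S^\le_{F(x)}(F).$$
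A point $\bar x$ is *minimal* if $F$ is constant on $S^\le(F,\bar x)$. The set $F(X)+C$ is the *upper image* of $F$.

**Definition 1.** $F$ has the *domination property* if $S^\le(F,x)$ contains a minimal point for every $x\in X$.

We take the following notions from [14], restricting gauge-type functions to finite values.

- A continuous $\rho:X\times X\to[0,\infty)$ is a *gauge-type function* if it vanishes on the diagonal and, for each $\eta>0$, there is $\delta>0$ such that $d(x,u)<\eta$ whenever $\rho(x,u)\le\delta$.
- $f:X\to Y$ is *$C$-lower semicontinuous with respect to $\bar c$* if $f(x_n)+t_n\bar c\le y$, $x_n\to x$ and $t_n\to0$ imply $f(x)\le y$. In that case $S_y^\le(f+g\bar c)$ is closed for all $y\in Y$ and all continuous $g:X\to\mathbb R$ [14, Proposition 8].
- $x_0$ is *$\epsilon$-minimal with respect to $\rho$ and $\bar c$* if $f(x)+\rho(x,x_0)\bar c\le f(x_0)$ implies $f(x)-f(x_0)\in C+\epsilon\mathbb B_Y$.
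- $f$ is *$C$-bounded* if $f(X)\subset B+C$ for a bounded set $B$. Each point is then $\epsilon$-minimal for some $\epsilon$, whatever $\rho$ is.

For a nonempty compact $Q\subset X$, the function $\rho(x,Q):=\min_{u\in Q}\rho(x,u)$ is continuous.

The next fact is classical; cf. [2].

**Proposition 2.** *If all sets $S_y^\le(F)$ are closed and $S^\le(F,x)$ is compact, then $S^\le(F,x)$ contains a minimal point.*

*Proof.* Preorder $S^\le(F,x)$ by the values of $F$. Every chain has a lower bound by the finite intersection property. Zorn's lemma gives a minimal element $\bar x$. Since $S^\le(F,\bar x)\subset S^\le(F,x)$ and $C$ is pointed, $\bar x$ is a minimal point of $F$. ∎

The *dual base* of $C$ is the nonempty weak\* compact set
$$K:=\{k\in Y^*\mid \langle k,c\rangle\ge0\ \text{ for all } c\in C,\ \ \langle k,\bar c\rangle=1\}\subset\kappa^{-1}\mathbb B_{Y^*}.$$
We identify $y\in Y$ with the function $k\mapsto\langle k,y\rangle$ in $\ell_\infty(K)$. By the separation theorem, the order of $Y$ becomes the pointwise order. Moreover, $\bar c$ becomes the constant $1$, and $\|y\|_\infty\le\|y\|/\kappa$. Put
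$$\varphi(w):=\sup_{k\in K}w(k),\qquad w\in\ell_\infty(K).$$
This functional is sublinear, monotone and $1$-Lipschitz. It satisfies $\varphi(w+t\bar c)=\varphi(w)+t$, and $\varphi(w)\le0$ if and only if $w\le0$. On $Y$ it is the scalarizing functional of Gerth and Weidner [8]. We shall also need it outside $Y$.

**Definition 3.** An element $c\in C$ is *flat* with constant $M>0$ if, for every $\alpha>0$, the slice
$$K(c,\alpha):=\{k\in K\mid\langle k,c\rangle\le\alpha\}$$
contains no infinite $M\alpha$-separated set. The cone $C$ is *asymptotically flat* if every $c\in C\setminus\{0\}$ is flat with some constant.

The name reflects an analogy with norms whose modulus of asymptotic smoothness vanishes near zero; cf. [13]. Flatness is unaffected by equivalent renorming and by multiplying $c$ by a positive number, and the constant can always be increased.

If $\alpha_0:=\inf_{k\in K}\langle k,c\rangle>0$, then $c$ is flat with any $M>\operatorname{diam}K/\alpha_0$. In particular, interior points are flat. The vertex $0$ is flat if and only if $K$ is norm compact, and then all elements of $C$ are flat.

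The first step is to control all flat elements of a separable subspace by countably many compact sets.

**Proposition 4.** *Let $C$ be asymptotically flat and let $Y_0\ni\bar c$ be a separable subspace of $Y$. There are nonempty norm compact sets $T_j\subset K$ and numbers $L_j>0$ $(j\in\mathbb N)$ such that each nonzero $c\in C\cap Y_0$ satisfies, for some $j$,*
$$d(k,T_j)\le L_j\langle k,c\rangle\quad\text{for all }k\in K.\tag{1}$$

*Proof.* By separability, $(C\cap Y_0)\setminus\{0\}$ is a countable union of nonempty sets $A$ of the following kind: for some $M\in\mathbb N$, all elements of $A$ are flat with constant $M$, and $\operatorname{diam}A\le1/(4M)$. It suffices to find one compact set and one constant for each such $A$.

Put $U_\alpha:=\bigcup_{c\in A}K(c,\alpha)$. We claim that $U_\alpha$ contains no infinite $4M\alpha$-separated set. Suppose that $k_n\in K(c_n,\alpha)$, with $c_n\in A$ and $n\in\mathbb N$, form such a set. The distances $\|k_n-k_l\|$, $n\ne l$, lie in finitely many intervals $[b,2b]$ with $b\ge4M\alpha$. By Ramsey's theorem, we may assume that they all lie in one of them. Then
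$$\begin{aligned}\langle k_n,c_1\rangle&=\langle k_n,c_n\rangle+\langle k_1,c_1\rangle-\langle k_1,c_n\rangle+\langle k_n-k_1,c_1-c_n\rangle\\&\le2\alpha+\frac{2b}{4M}\le\frac bM .\end{aligned}$$
Thus $K(c_1,b/M)$ contains an infinite $b$-separated set, contrary to the flatness of $c_1$.

By the claim, $U_\alpha$ has a finite $4M\alpha$-net $N_\alpha\subset U_\alpha$. Choose $a>0$ with $\langle k,c\rangle\le a$ on $K\times A$, and let $T$ be the closure of $\bigcup_{i\ge0}N_{2^{-i}a}$. For each $i$, all but finitely many points of this union lie in $U_{2^{-i}a}$. Hence the union is totally bounded, and $T$ is a compact subset of $K$.

Let $k\in K$ and $c\in A$. If $2^{-i-1}a<\langle k,c\rangle\le2^{-i}a$, then
$$d(k,T)\le4M2^{-i}a\le8M\langle k,c\rangle.$$
If $\langle k,c\rangle=0$, the first inequality holds for all $i$, so $d(k,T)=0$. ∎

**Proposition 5.** *Under the assumptions of Proposition 4, there is a $\sigma$-totally bounded set $W\subset\ell_\infty(K)$ which contains a dense subset of $Y_0$ and has the following property: if $y',y''\in Y_0$, $y'\le y''$ and $y'\ne y''$, then $y'\le w\le y''$ for some $w\in W$.*

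*Proof.* For $k\in K$, choose a nearest point $\pi_j(k)\in T_j$. Define $R_j:Y\to\ell_\infty(K)$ by $(R_jz)(k):=\langle\pi_j(k),z\rangle$. By the Arzelà–Ascoli theorem on $T_j$, the set $R_j(\mathbb B_Y)$ is totally bounded. Let $D$ be a countable dense subset of $Y_0$. Then
$$W:=\bigcup_j\big(D+R_j(Y)\big)$$
is $\sigma$-totally bounded and contains $D$.

Write $y'=y-c$ and $y''=y+c$, where $y\in Y_0$ and $0\ne c\in C\cap Y_0$. Take $j$ satisfying (1) and $y_0\in D$ with $\|y-y_0\|\le1/L_j$. Put $w:=y_0+R_j(y-y_0)$. For all $k\in K$,
$$|w(k)-\langle k,y\rangle|=|\langle\pi_j(k)-k,\,y-y_0\rangle|\le\langle k,c\rangle .$$
Hence $y-c\le w\le y+c$. ∎

An element which is not flat has the opposite effect. It yields, in every ball, infinitely many points that remain uniformly incomparable when any one of them is shifted by that element.

**Proposition 6.** *If $c\in C$ is not flat, then for every $r>0$ there are $\gamma>0$ and a sequence $\{z_i\}\subset r\mathbb B_Y$ such that*
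$$\varphi(z_i-z_j-c)\ge\gamma\quad\text{for all }i\ne j.$$

*Proof.* Put $M:=18/r$. There are $\alpha>0$ and an infinite $M\alpha$-separated sequence $\{k_n\}\subset K(c,\alpha)$.

Let $E\subset Y^*$ be a finite-dimensional subspace. Its bounded subsets are totally bounded, so $d(k_n,E)>M\alpha/3$ for all but finitely many $n$. This distance is the norm of the restriction of $k_n$ to the common kernel of the elements of $E$. We can therefore pass inductively to a subsequence and choose $u_n\in(r/2)\mathbb B_Y$ with
$$\langle k_n,u_n\rangle\ge\frac r2\cdot\frac{M\alpha}3=3\alpha,\qquad\langle k_l,u_n\rangle=0\quad(l<n).$$
By Ramsey's theorem, we may also assume that the numbers $\langle k_l,u_n\rangle$ with $l>n$ lie in one interval of length $\alpha$.

Put $z_i:=u_{2i}-u_{2i+1}$. Then $\langle k_{2i},z_i\rangle\ge3\alpha$, and $|\langle k_{2i},z_j\rangle|\le\alpha$ for $j\ne i$. Hence $\langle k_{2i},z_i-z_j-c\rangle\ge\alpha$, and we can take $\gamma:=\alpha$. ∎

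## 3. Borwein–Preiss principle for all starting points

In the next theorem, each centre $x_i$ of [14, Theorem 11] is replaced by a finite set. The induction follows [3, 15]. The idea of making sets of approximate minimizers nearly compact, rather than of small diameter, appears in [12, 16].

**Theorem 7.** *Let $C$ be asymptotically flat and $X$ a complete metric space. Let $f:X\to Y$ have separable range and be $C$-lower semicontinuous with respect to $\bar c$. Let $\rho$ be a gauge-type function, $\epsilon>0$, and $\{\delta_i\}_{i=0}^\infty$ a summable sequence of positive numbers. Suppose that $x_0$ is $\epsilon$-minimal with respect to $\delta_0\rho$ and $\bar c$.*

*Then there are finite sets $\{x_0\}=Q_0\subset Q_1\subset\cdots\subset X$ such that*
$$g:=\sum_{i=0}^\infty\delta_i\rho(\cdot,Q_i)$$
*is finite and continuous, and $F:=f+g\bar c$ satisfies:*

(i) *$F(x_0)=f(x_0)$, and $\rho(\bar x,x_0)\le\epsilon/(\delta_0\kappa)$ whenever $F(\bar x)\le F(x_0)$;*

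(ii) *$F$ has the domination property;*

(iii) *if $K$ is norm compact, then $F(X)+C$ is closed.*

*If $X$ is a Banach space, the sets $Q_i$ can instead be chosen to be convex polytopes.*

*Proof.* Let $Y_0$ be the span of $f(X)\cup\{\bar c\}$, and take $W$ from Proposition 5. If $K$ is norm compact, take $W:=Y$ instead. This set has all the properties listed in Proposition 5, since $\mathbb B_Y$ is then totally bounded in $\ell_\infty(K)$. Write $W=\bigcup_{i\ge1}W_i$ with $W_1\subset W_2\subset\cdots$ totally bounded.

Once $Q_0,\ldots,Q_{i-1}$ are chosen, put
$$H_w^i(x):=\varphi(f(x)-w)+\sum_{j=0}^{i-1}\delta_j\rho(x,Q_j),\qquad w\in\ell_\infty(K).$$
Then $|H_w^i-H_{w'}^i|\le\|w-w'\|_\infty$ on $X$.

If $H^1_{f(x_0)}(x)\le0$, the $\epsilon$-minimality of $x_0$ gives $\varphi(f(x)-f(x_0))\ge-\epsilon/\kappa$. Thus
$$H^1_{f(x_0)}(x)\le0\quad\Longrightarrow\quad H^1_{f(x_0)}(x)\ge-\frac\epsilon\kappa\ \text{ and }\ \delta_0\rho(x,x_0)\le\frac\epsilon\kappa.\tag{2}$$
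In particular, all the functions $H_w^i$ are bounded below.

Choose a finite $\delta_i/(3i)$-net in $W_i$. For each element $w'$ of the net, choose a point at which $H^i_{w'}$ is within $\delta_i/(3i)$ of its infimum. Obtain $Q_i$ by adding these points to $Q_{i-1}$, and take the convex hull if polytopes are wanted. Then
$$\text{for each }w\in W_i\text{ there is }u\in Q_i\text{ with }\ H_w^i(u)\le\inf H_w^i+\frac{\delta_i}{i}.\tag{3}$$
This completes the induction. Since $0\le\rho(\cdot,Q_i)\le\rho(\cdot,x_0)$, the series defining $g$ converges locally uniformly. Hence $g$ is continuous and all sets $S_y^\le(F)$ are closed.

Put $H_w(x):=\varphi(F(x)-w)$. We establish three facts about these functions.

(a) *For $w\in W$, every minimizing sequence of $H_w$ has a convergent subsequence.* Let $w\in W_i$ and take $u$ from (3). As $\rho(u,Q_j)=0$ for $j\ge i$, we have $\inf H_w\le\inf H_w^i+\delta_i/i$. Also $H_w(x)\ge\inf H_w^i+\delta_i\rho(x,Q_i)$ for all $x$. Therefore
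$$\rho(x,Q_i)\le\frac1i+\frac{H_w(x)-\inf H_w}{\delta_i}.$$
So, for each large $i$, a minimizing sequence eventually satisfies $\rho(x_n,Q_i)\le2/i$. Since $Q_i$ is compact and $\rho$ is gauge-type, the sequence is totally bounded. Completeness of $X$ gives (a).

(b) *If $x'$ minimizes $H_w$ for some $w\in W$, then $S^\le(F,x')$ contains a minimal point.* By monotonicity of $\varphi$, this closed set consists of minimizers of $H_w$. It is compact by (a), and Proposition 2 applies.

(c) *For $y\in W\cap Y$, the function $H_y$ attains its minimum.* Its sublevel sets $\{H_y\le t\}=S^\le_{y+t\bar c}(F)$ are closed, so this follows from (a).

We now prove the three assertions.

(i) Clearly $g(x_0)=0$. If $F(\bar x)\le f(x_0)$, then $H^1_{f(x_0)}(\bar x)\le0$, and (2) applies.

(ii) Let $x$ be a point which is not minimal. There is $x'$ with $F(x')\le F(x)$ and $F(x')\ne F(x)$. Choose $w\in W$ with $F(x')\le w\le F(x)$. If $x'$ minimizes $H_w$, we are done by (b).

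Otherwise $H_w(x'')<H_w(x')\le0$ for some $x''$. Hence $F(x'')+2t\bar c\le w\le F(x)$ for some $t>0$. Since $W$ contains a dense subset of $Y_0$, there is $y\in W\cap Y$ with $\|y-F(x'')-t\bar c\|_\infty\le t$. Thus $F(x'')\le y\le F(x)$. By (c), $H_y$ has a minimizer $\hat x$, and $H_y(\hat x)\le H_y(x'')\le0$. So $F(\hat x)\le y\le F(x)$, and (b) applied to $\hat x$ gives a minimal point in $S^\le(F,x)$.

(iii) If $y$ is in the closure of $F(X)+C$, then $\inf H_y\le0$. Here $W=Y$, so the infimum is attained by (c). Hence $y\in F(X)+C$. ∎

The conditions on the cone in (ii) and (iii) are both necessary, and one construction shows this for both.

**Theorem 8.** *Let $Y$ be a Banach space, $X$ an infinite-dimensional Banach space, and $c\in C$ an element which is not flat. There is a continuous $C$-bounded function $f:X\to Y$ with separable range such that, for every $1$-Lipschitz $g:X\to\mathbb R$, the function $F:=f+g\bar c$ satisfies:*

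(i) *$F(X)+C$ is not closed;*

(ii) *if $c\ne0$, then $F$ does not have the domination property.*

*Proof.* We construct a family of sequences in $X$, indexed by $\Sigma:=\mathbb N^{\mathbb N}$. The values of $f$ on them include corrections rich enough that, for any $g$, one of the sequences carries an infinite descending chain of $F$.

Rescale the norm of $Y$ so that $\|y\|_\infty\le\|y\|$. As $c$ is not flat, $\inf_{k\in K}\langle k,c\rangle=0$, that is, $\varphi(-c)=0$. In (4)–(7) and (9), $\sigma$ and $\tau$ are distinct elements of $\Sigma$, and $m$ is the first index at which they differ.

*Step 1: three maps on $\Sigma$.* Put $r_1:=1$. Given $r_l$, Proposition 6 provides $\gamma_l\in(0,r_l]$ and $\{z_i^l\}_i\subset r_l\mathbb B_Y$ with $\varphi(z_i^l-z_j^l-c)\ge\gamma_l$ for $i\ne j$. Put $r_{l+1}:=\gamma_l/8$ and $a_l:=\gamma_l/16$. Then $r_{l+1}\le r_l/8$ and $a_{l+1}\le a_l/8$.

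Choose a dense sequence $\{p_i\}$ in $\mathbb B_{c_0}$ and a $1$-separated sequence $\{e_i\}$ in $\mathbb B_X$. Define
$$y(\sigma):=\sum_{l=1}^\infty z^l_{\sigma_l}\in Y,\qquad\psi(\sigma):=\sum_{l=1}^\infty a_lp_{\sigma_l}\in c_0,\qquad v(\sigma):=\frac14\sum_{l=1}^\infty a_{l+1}e_{\sigma_l}\in X.$$
These maps are bounded and continuous. Since $\sum_{l>m}r_l\le\gamma_m/7$ and $\sum_{l>m}a_l\le a_m/7$, we have
$$\varphi(y(\tau)-y(\sigma)-c)\ge\tfrac57\gamma_m\ge8a_m,\tag{4}$$
$$\|\psi(\tau)-\psi(\sigma)\|_\infty\le3a_m,\tag{5}$$
$$\tfrac18a_{m+1}\le\|v(\tau)-v(\sigma)\|\le a_{m+1}.\tag{6}$$
Also $\|v(\sigma)\|\le a_1/28$.

*Step 2: the function.* Put
$$x(n,\sigma):=\frac{a_1}4e_n+\frac1nv(\sigma),\qquad Z:=\{x(n,\sigma)\mid n\in\mathbb N,\ \sigma\in\Sigma\}.$$
By (6), $v$ is a homeomorphism of $\Sigma$ onto a complete subset of $X$. Points of $Z$ with different $n$ are at distance at least $a_1/4-a_1/14>0$. Hence $Z$ is closed, and $(n,\sigma)\mapsto x(n,\sigma)$ is a homeomorphism of $\mathbb N\times\Sigma$ onto $Z$. The formula
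$$f_0(x(n,\sigma)):=y(\sigma)+\frac1nc+\psi_n(\sigma)\bar c$$
therefore defines a bounded continuous function on $Z$ with separable range.

By Dugundji's theorem [5], $f_0$ has a continuous extension to $X$ with values in the convex hull of $f_0(Z)$. Denote it again by $f_0$, and put
$$\omega(x):=\inf_{z\in Z}\big(\|f_0(x)-f_0(z)\|+\|x-z\|\big),\qquad f:=f_0+2\omega\bar c.$$
The function $\omega$ is continuous and nonnegative, and it vanishes exactly on $Z$. So $f$ is continuous, $C$-bounded, and has separable range.

*Step 3: compensating a perturbation.* Fix a $1$-Lipschitz $g$. Define $G:X\to\ell_\infty$ and $\theta:\Sigma\to\ell_\infty$ by
$$G_n(u):=g\Big(\frac{a_1}4e_n+\frac un\Big),\qquad\theta(\sigma):=\psi(\sigma)+G(v(\sigma)).$$
The map $G$ is $1$-Lipschitz, and $G(u)-G(0)\in c_0$ for all $u$. By (5) and (6),
$$\|\theta(\tau)-\theta(\sigma)\|_\infty\le4a_m.\tag{7}$$
On $Z$ we have
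$$F(x(n,\sigma))=y(\sigma)+\frac1nc+\theta_n(\sigma)\bar c.\tag{8}$$

We claim that *every $\xi\in G(0)+a_1\mathbb B_{c_0}$ equals $\theta(\sigma)$ for some $\sigma\in\Sigma$.* We use successive approximation, as in the theorem of Graves [9]. Given $\sigma_1,\ldots,\sigma_{l-1}$, put
$$v_l:=\frac14\sum_{j<l}a_{j+1}e_{\sigma_j},\qquad\eta_l:=\xi-G(v_l)-\sum_{j<l}a_jp_{\sigma_j}\in c_0.$$
Then $\|\eta_1\|_\infty\le a_1$. If $\|\eta_l\|_\infty\le a_l$, choose $\sigma_l$ with $\|\eta_l-a_lp_{\sigma_l}\|_\infty\le a_{l+1}/2$. This gives
$$\|\eta_{l+1}\|_\infty\le\frac{a_{l+1}}2+\|v_{l+1}-v_l\|\le a_{l+1}.$$
Letting $l\to\infty$ proves the claim.

*Step 4: a sublevel set.* Suppose that $\sigma\in\Sigma$ and $\lambda\in\mathbb R$ satisfy $\theta_n(\sigma)\ge\lambda$ for all $n$. Put $\bar y:=y(\sigma)+c+\lambda\bar c$. For $\tau\ne\sigma$, (4), (7) and (8) give
$$\varphi\big(F(x(n,\tau))-\bar y\big)\ge\varphi\big(y(\tau)-y(\sigma)-c\big)+\theta_n(\tau)-\lambda\ge4a_m>0.\tag{9}$$
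Since $\varphi(-c)=0$, we also have
$$\varphi\big(F(x(n,\sigma))-\bar y\big)=\theta_n(\sigma)-\lambda\ge0.$$
If $x\notin Z$, choose $z\in Z$ with $\|f_0(x)-f_0(z)\|+\|x-z\|<2\omega(x)$. Then $\varphi(F(z)-F(x))<0$, so
$$\varphi(F(x)-\bar y)\ge\varphi(F(z)-\bar y)-\varphi(F(z)-F(x))>0.$$
Altogether,
$$S^\le_{\bar y}(F)=\{x(n,\sigma)\mid\theta_n(\sigma)=\lambda\}.\tag{10}$$

*Step 5: conclusion.* Let $q:=G(0)$ and $\lambda:=\liminf_nq_n$. Since $|q_n-q_l|\le a_1/2$ for all $n,l$, we have $|q_n-\lambda|\le a_1/2$. Choose an infinite $J\subset\mathbb N$ along which $q_n\to\lambda$, and put
$$\xi_n:=\lambda\quad(n\in J),\qquad\xi_n:=\max\{q_n,\lambda\}\quad(n\notin J).$$
Then $\xi-q\in(a_1/2)\mathbb B_{c_0}$.

(i) By Step 3, there is $\sigma$ with $\theta_n(\sigma)=\xi_n+a_1/(2n)$ for all $n$. The set (10) is empty, so $\bar y\notin F(X)+C$. By (8), however, $\bar y+(a_1/(2n))\bar c\in F(X)+C$ for all $n\in J$. Hence the upper image is not closed.

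(ii) By Step 3, there is $\sigma$ with $\theta(\sigma)=\xi$. The set (10) is now infinite. The values of $F$ on it are $y(\sigma)+c/n+\lambda\bar c$, and they decrease strictly with $n$ because $c\neq0$. So this set contains no minimal point, although it contains $S^\le(F,x)$ for each of its points $x$. ∎

## 4. Comments and Corollaries

**Remark 9.** 1. The perturbation in Theorem 7 is the pointwise minimum of the usual perturbations $\sum_i\delta_i\rho(\cdot,x_i)$ over all choices $x_i\in Q_i$. Estimate (i) is the same as in [14, Theorem 11]. Unlike [14], we do not assert that a minimal value is taken at only one point.

2. Single centres do not suffice, even for $C=\mathbb R^3_+$ and $\bar c=(1,1,1)$. Give $X=\mathbb R\times\mathbb N$ the discrete $0$–$1$ metric, and let $\rho=d$ and $f(s,n)=(s,-s,1/n)$. Every point is $1$-minimal with respect to any gauge-type function.

A usual perturbation equals $\delta-\mu$, where $\delta=\sum_i\delta_i<\infty$ and $\mu(x)=\sum_{i:\,x_i=x}\delta_i$. The closed intervals with centre $s'$ and radius $\mu(s',n')>0$ have total length $2\delta$, so some $s$ lies in none of them. For this $s$, the set $S^\le(F,(s,1))$ is $\{s\}\times\mathbb N$, and it contains no minimal point.

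We can now answer the question of the Introduction.

**Corollary 10.** *Let $Y$ be a Banach space and $E$ any infinite-dimensional Banach space. The following are equivalent:*

(a) *$C$ is asymptotically flat;*

(b) *for all $X,f,\rho,\epsilon,\{\delta_i\},x_0$ as in Theorem 7, there are finite sets $Q_i$ for which its conclusions (i) and (ii) hold;*

(c) *for every continuous $C$-bounded $f:E\to Y$ with separable range, there is a $1$-Lipschitz $g:E\to\mathbb R$ such that $f+g\bar c$ has the domination property.*

*If the domination property is replaced by closedness of the upper image, then each of (b) and (c) is equivalent to norm compactness of $K$.*

*Proof.* Theorem 7 gives (a) ⇒ (b). Taking $\rho(x,u)=\|x-u\|$ and $\sum_i\delta_i=1$ gives (b) ⇒ (c). Theorem 8(ii) gives (c) ⇒ (a). For the last assertion, use Theorem 7(iii) and Theorem 8(i) with $c=0$. ∎

**Corollary 11.** *Let $C$ be asymptotically flat, and let $X$ be a Banach space whose norm is Fréchet differentiable off the origin. Let $f:X\to Y$ be $C$-bounded and $C$-lower semicontinuous with respect to $\bar c$, with separable range. For every $\eta>0$ there is a Fréchet differentiable $g:X\to[0,\eta]$ with $\sup_x\|g'(x)\|\le\eta$ such that $f+g\bar c$ has the domination property.*

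*Proof.* Apply Theorem 7 with convex polytopes, $\sum_i\delta_i=\eta$ and $\rho(x,u)=\chi(\|x-u\|)$, where $\chi(t)=t^2/(1+t^2)$.

Given $x$, let $u$ be a nearest point of $Q_i$. The continuous convex function $d(\cdot,Q_i)^2$ is majorized by the differentiable function $\|\cdot-u\|^2$, with equality at $x$. Hence it is Fréchet differentiable at $x$. So each $\rho(\cdot,Q_i)=\chi(d(\cdot,Q_i))$ is Fréchet differentiable and $1$-Lipschitz, with values in $[0,1]$. The series for $g$ and the series of derivatives converge uniformly, which gives the assertion. ∎

The cone $C$ is *normal* if the order interval $[-\bar c,\bar c]$ is bounded, that is, if $\|\cdot\|_\infty$ is an equivalent norm on $Y$. For such cones, asymptotic flatness restricts the space itself.

A Banach space is *isomorphically polyhedral* if, for some equivalent norm, the unit ball of every finite-dimensional subspace is a polytope. A *boundary* is a subset of the dual unit sphere on which every vector attains its norm. We use the following results of Fonf and Hájek; see [7, Section 6] and [10]. For a separable Banach space, these conditions are equivalent:

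- it is isomorphically polyhedral;
- some equivalent norm has a boundary covered by countably many norm compact sets;
- some equivalent norm depends, near each nonzero point, on only finitely many continuous linear functionals.

An infinite-dimensional space satisfying them contains an isomorphic copy of $c_0$.

**Corollary 12.** *Let $Y$ be a Banach space.*

(i) *If $Y$ is separable, it carries a normal asymptotically flat cone if and only if it is isomorphically polyhedral.*

(ii) *If $C$ is normal and $Y$ contains no copy of $c_0$, for instance if $Y$ is reflexive, then conditions (a)–(c) of Corollary 10 hold if and only if $\dim Y<\infty$.*

*Proof.* Let $C$ be normal and asymptotically flat, and let $Y_0\ni\bar c$ be a closed separable subspace. Take $T_j$ from Proposition 4. Let $y\in Y_0$ with $\|y\|_\infty=1$. After a change of sign, weak\* compactness gives $k\in K$ with $\langle k,y\rangle=1$. Then $c:=\bar c-y\in C\cap Y_0$ and $\langle k,c\rangle=0$.

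If $c\ne0$, then (1) shows that $k$ belongs to some $T_j$. If $c=0$, every element of $T_1$ takes the value $1$ at $y$. Thus the restrictions to $Y_0$ of the elements of $\bigcup_j(T_j\cup-T_j)$ form a $\sigma$-compact boundary of $(Y_0,\|\cdot\|_\infty)$. So $Y_0$ is isomorphically polyhedral. This proves necessity in (i) and (ii). Sufficiency in (ii) holds because $K$ is compact when $\dim Y<\infty$.

For sufficiency in (i), write $Y=\mathbb R\times E$, where the norm of $E$ depends locally on finitely many functionals, and put $\|(t,e)\|:=|t|+\|e\|$. Let
$$C:=\{(t,e)\mid t\ge\|e\|\},\qquad\bar c:=(1,0).\tag{11}$$
This cone is normal, and $K=\{1\}\times\mathbb B_{E^*}$. It suffices to show that $c=(1,u)$ is flat when $\|u\|=1$.

There are $r>0$ and a closed subspace $E_0\subset E$ of finite codimension such that $\|u+z\|=1$ for all $z\in r\mathbb B_{E_0}$. For $k=(1,e^*)\in K$ and such $z$, we have $1+\langle e^*,u+z\rangle\ge0$. Therefore
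$$\langle k,c\rangle\ge r\,\|e^*|_{E_0}\|=r\,d(e^*,E_0^\perp).$$
The bounded set $K(c,\alpha)$ thus lies within distance $\alpha/r$ of a finite-dimensional subspace. Hence $c$ is flat with constant $3/r$. ∎

**Remark 13.** 1. By Corollary 12(ii), the Lorentz cone of an infinite-dimensional Hilbert space is not asymptotically flat. Neither is the positive cone of $\mathcal C(\Omega)$ for an infinite compact Hausdorff space $\Omega$, which covers $\ell_\infty$ and $L_\infty[0,1]$. Indeed, take a nonzero $c\ge0$ vanishing near a nonisolated point. Every slice $K(c,\alpha)$ then contains infinitely many Dirac measures, and these are $2$-separated.

2. Let $Y$ contain the constants and be compactly embedded in $\mathcal C(\Omega)$, with the pointwise order and $\bar c=1$. Examples are $\mathcal C^1[0,1]$ and $W^{1,2}(0,1)$. Then $\mathbb B_Y$ is totally bounded in $\|\cdot\|_\infty$, so the weak\* and norm topologies agree on $K$. Hence $K$ is norm compact and all conclusions of Theorem 7 hold. In particular, normality cannot be omitted from Corollary 12(ii).

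3. For $E=c_0$ with its usual norm, the cone (11) is asymptotically flat, but $K$ is not norm compact. So the two characterizations in Corollary 10 describe different classes of cones. Adding one scalar objective destroys the principle in this example: the element $(0,1)$ of $C\times\mathbb R_+$ is not flat, since all its slices contain $K\times\{0\}$.

4. We do not know whether separability of the range can be dropped from Theorem 7. It is not used when $K$ is norm compact. We also leave open the corresponding characterization for Lipschitz perturbations with arbitrary values in $Y$.
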